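# The landscapes of sparse principal component analysis and its $\ell_1$-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (SPCA) maximizes variance over unit vectors with at most $k$ nonzero entries. Its $\ell_1$-relaxation is known to have the same optimal value up to a constant factor. Both problems are nonconvex, and we ask how the rest of their landscapes compare. We prove that, for all data, the relaxation has the homology of an ordinary eigenvalue problem up to a factor of two: every spurious cycle in a superlevel set, of any dimension, can be filled once the variance threshold is halved. This factor is optimal. For SPCA the same holds in each dimension $q\le k-2$, with factor $2k/(k-q-1)$. What remains is one min–max value per dimension, and for all $j\le k$ we find the exact worst-case ratio between the $j$-th values of the two problems.

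**Keywords.** $\ell_1$ regularization, Sparse principal component analysis, Nonlinear eigenvalues, Persistent homology

## 1 Introduction

**Principal component analysis (PCA).** Given an $n\times n$ covariance matrix $A$, PCA maximizes $x^\top Ax$ over unit vectors. The problem is nonconvex, but its landscape is simple. The directions with variance above a given threshold deform onto the span of the leading eigenvectors. So the $n$ eigenvalues account for all of the topology.

**Sparse PCA and its $\ell_1$-relaxation.** To obtain interpretable loadings, SPCA adds the constraint $\|x\|_0\le k$. The alternative of Jolliffe, Trendafilov and Uddin [16] bounds $\|x\|_1$ instead, and the bound $\|x\|_1\le\sqrt k$ gives a relaxation.

Dey, Mazumder, Molinaro and Wang [6] proved that the two optimal values of $\sqrt{x^\top Ax}$, or of any semi-norm, differ by a factor of at most $2.95$ when $k\ge15$. The factor is $1+\sqrt{k/(k+1)}$ in [7], and $\sqrt2$ follows from a norm comparison of Argyriou, Foygel and Srebro [1]. Several components with a common support are treated in [8].

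**Beyond the optimal value.** These results compare only the highest points of the two landscapes. Below those points the simple picture of PCA breaks down. For $A=I$ and $k=1$, for instance, every direction with entries in $\{0,\pm1\}$ is critical for the relaxation. This suggests two questions. How deep can the additional peaks and saddles be? And do the two problems agree on their lower "eigenvalues", as they do on the first?

**Our result: both landscapes are close to those of eigenvalue problems.** *We prove that, independent of $A$ and $n$, every homological feature of the relaxation that does not come from an eigenvalue has depth at most a factor $2$ in variance. For SPCA the factor is $2+o(1)$ in dimensions $o(k)$. We also determine the sharp ratio between the $j$-th eigenvalues of the two problems. In variance it is less than $3$ for all $j\le k/2$.*

The first statement extends to the quotient of any semi-norm by any norm. It therefore also covers, for example, the Rayleigh quotients of graph $p$-Laplacians.

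Earlier work on the landscape of SPCA concerns optimality conditions [2], Morse theory under a cardinality constraint [17], and barriers in a random model [3]. The min–max values used here are classical [9, 12]. Zhang [22] studies critical values of graph $p$-Laplacians that change the homology without being min–max values. We know of no earlier dimension-free bound on the depth of such features, and no earlier comparison of the min–max values of the two problems beyond the first.

Several ideas in the proofs come from elsewhere.

- Proposition 1 is a projective, higher-dimensional relative of Pannwitz's theorem that two linked curves are met alternately by some line [19]. See [21] for curves in projective space.
- Its proof is an equivariant form of the cup-product obstruction to motion planning with two rules [10, 11].
- Thresholding continuously at the $(k+1)$-st largest entry is a standard device in nonlinear approximation [5]. It takes the place of the randomized rounding in [6].

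## 2 Main results

Fix $1\le k\le n$ and write $\|x\|_A=\sqrt{x^\top Ax}$. As in [6], the objective may be any semi-norm $\phi$ on $\mathbb R^n$. Unlike [6], we include $\phi(-x)=\phi(x)$ in the definition. Put
$$\kappa=\sqrt2\ \text{ if }\phi=\|\cdot\|_A,\qquad \kappa=2\ \text{ for a general semi-norm.}$$
All factors below refer to $\phi$, and must be squared to refer to variance.

Let $\mathbb P$ be the projective space of directions $[x]$ in $\mathbb R^n$, and let $\mathbb P_k$ be the set of $k$-sparse directions. For a norm $\psi$ and $t\ge0$, define
$$L_\psi(t)=\{[x]\in\mathbb P:\ \phi(x)>t\,\psi(x)\}.$$
The feasible region of the relaxation is the unit ball of $\psi_1(x)=\max\{\|x\|_2,\|x\|_1/\sqrt k\}$. This norm equals $\|x\|_2$ on $k$-sparse vectors. The superlevel sets of the two problems are therefore
$$L_{\ell_1}(t)=L_{\psi_1}(t),\qquad L_{\ell_0}(t)=L_{\ell_1}(t)\cap\mathbb P_k .$$

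All homology and cohomology has coefficients in $\mathbb Z_2$. For $q<n$, the group $H_q(\mathbb P)=\mathbb Z_2$ is generated by the directions in any $(q+1)$-dimensional subspace. Call a cycle **spurious** if it bounds in $\mathbb P$, and **essential** otherwise. For example, two local maxima form a spurious $0$-cycle, which bounds in a set exactly when a path in that set joins them.

For $i\in\{0,1\}$ define
$$\lambda_j^{\ell_i}=\sup\{t\ge0:\ L_{\ell_i}(t)\text{ contains an essential }(j-1)\text{-cycle}\},$$
with $\sup\emptyset=0$. Then $\lambda_1^{\ell_0}$ and $\lambda_1^{\ell_1}$ are the two optimal values. In ordinary PCA ($k=n$, $\phi=\|\cdot\|_A$), the squares of the $\lambda_j$ are the eigenvalues of $A$, and a spurious cycle bounds in every superlevel set that contains it.

**Theorem 1.** *Let $\psi$ be any norm, such as $\psi_1$. For all $t\ge0$ and $q\ge0$, every spurious $q$-cycle in $L_\psi(t)$ bounds in $L_\psi(t/\kappa)$.*

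Thus, for $0\le s\le t/\kappa$, the map $H_q(L_{\ell_1}(t))\to H_q(L_{\ell_1}(s))$ has rank one if $t<\lambda^{\ell_1}_{q+1}$ and rank zero otherwise. This is exactly what happens in ordinary PCA.

To state the result for SPCA, define for $1\le a\le k$
$$\rho_a=\max_{0\le\tau\le1}\frac{1+(\sqrt k-1)\tau}{\sqrt{1+(a-1)\tau^2}},\qquad\text{so that}\qquad
\rho_a^2=\begin{cases}1+\dfrac{(\sqrt k-1)^2}{a-1}&\text{if }a>\sqrt k,\\[2mm] k/a&\text{if }a\le\sqrt k.\end{cases}\tag{1}$$

**Theorem 2.**

*(a) For $t\ge0$ and $0\le q\le k-2$, every spurious $q$-cycle in $L_{\ell_0}(t)$ bounds in $L_{\ell_0}(t/\kappa_q)$, where $\kappa_q=\kappa\sqrt{k/(k-q-1)}$.*

*(b) For $1\le j\le k$,*
$$\lambda_j^{\ell_0}\le\lambda_j^{\ell_1}\le\rho_{k-j+1}\,\lambda_j^{\ell_0}.$$

The factor in (b) is at most $\sqrt2$ for $j\le2\sqrt k-1$, and less than $\sqrt3$ for $j\le k/2$. For $j>k$ there is nothing to compare: $\mathbb P_k$ has dimension $k-1$, so $\lambda_j^{\ell_0}=0$.

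The idea of the proofs is as follows. Two directions are joined by two projective segments. By convexity, the objective drops by at most a factor $\kappa$ along one of them, which proves Theorem 1 for $q=0$. In higher dimensions the difficulty is that the good segment cannot be chosen continuously. Filling a cycle one skeleton at a time would also lose a factor at every step. We instead consider all pairs of points of the cycle at once. If a spurious cycle could not be filled, a nonzero cohomology class on the space of pairs would force some pair to have two bad segments.

For Theorem 2, we round a whole $d$-parameter family of solutions continuously. After a perturbation, at most $d+1$ coordinates tie for a place in the support. Each parameter therefore costs one nonzero entry.

The next theorem shows how far the constants can be improved.

**Theorem 3.** *In the worst case over $n$ and $\phi$, the following hold.*

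*(a) For every $k$ and $q$, both values of $\kappa$ in Theorem 1 are optimal.*

*(b) The factor in Theorem 2(a) cannot be smaller than $\kappa\sqrt{(k-q)/k}$. It is optimal when $q=0$, $k$ is odd and $\phi=\|\cdot\|_A$. For $q=k-1$, no finite factor works.*

*(c) For all $1\le j\le k$, the factor $\rho_{k-j+1}$ is optimal, even for $\phi=\|\cdot\|_A$.*

So Theorem 2(a) is asymptotically sharp for $q=o(k)$. We do not know whether an absolute constant works there for all $q\le k-2$.

## 3 Proof of Theorem 1

### 3.1 Preliminaries

For a manifold $Y$, let $C_Y$ be the space of unordered pairs of points of $Y$. Let $\Delta_Y\subseteq C_Y$ be the diagonal and $\nu:Y\times Y\to C_Y$ the quotient map. Over $C_Y\setminus\Delta_Y$ the map $\nu$ is a double cover, whose class we denote by $\sigma\in H^1(C_Y\setminus\Delta_Y)$.

If $Y$ is closed and has positive dimension, then $H^*(C_Y,\Delta_Y)$ is the compactly supported cohomology of the manifold $C_Y\setminus\Delta_Y$. In particular, its elements can be multiplied by $\sigma$. We write $\int$ for evaluation on a fundamental class.

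We use four standard facts.

**(F1) Representability** [20]. Every mod 2 homology class of a polyhedron is the image of the fundamental class of a closed smooth manifold, possibly disconnected, under a continuous map.

**(F2) Transfer** [4, Ch. III]. Summing over the two orderings of a pair defines a homomorphism
$$\operatorname{tr}:H^*(Y\times Y)\to H^*(C_Y,\Delta_Y).$$
It is natural for continuous maps of $Y$, and away from the diagonal it is the usual transfer of a double cover. It satisfies $\operatorname{tr}(\beta)\,\gamma=\operatorname{tr}(\beta\,\nu^*\gamma)$ for $\gamma\in H^*(C_Y)$. For closed $Y$ of positive dimension, it also satisfies $\int\operatorname{tr}\beta=\int\beta$.

**(F3) Steenrod's external square** [13, §4.L], [14, Ch. VII]. Let $(X,B)$ be a finite CW pair and $u\in H^q(X,B)$. There is a class
$$\mathcal Pu\in H^{2q}_{\mathbb Z_2}(X\times X,\ X\times B\cup B\times X),$$
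natural for maps of pairs. Here $H_{\mathbb Z_2}$ is Borel cohomology for the action that exchanges the factors. The restriction of $\mathcal Pu$ to the diagonal is $\sum_{i=0}^q\omega^{q-i}\,\mathrm{Sq}^iu$, where $\omega$ generates $H^1(\mathbb{RP}^\infty)$. For a free involution, Borel cohomology is the cohomology of the quotient, and $\omega$ becomes the class of the double cover.

**(F4) Thom classes** [18, §§4, 8]. The Thom class $u$ of a vector bundle satisfies $\mathrm{Sq}^iu=w_iu$, where the $w_i$ are the Stiefel–Whitney classes. For the orthogonal complement of the tautological line bundle over $\mathbb{RP}^q$, the class $w_i$ is the $i$-th power of the generator of $H^1(\mathbb{RP}^q)$.

### 3.2 The objective along a segment

**Lemma 1.** *If $\phi(x)=\phi(y)=1$, then $\phi\ge1/\kappa$ on the segment from $x$ to $y$ or on the segment from $x$ to $-y$.*

*Proof.* If $\phi=\|\cdot\|_A$, choose the sign of $y$ so that $x^\top Ay\ge0$. Then
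$$\phi((1-a)x+ay)^2\ge(1-a)^2+a^2\ge1/2\qquad(0\le a\le1).$$

In general, suppose that $v=(1-a)x+ay$ and $v'=(1-b)x-by$ both have semi-norm less than $1/2$, where $a,b\in(0,1)$. Exchanging $x$ and $y$ if necessary, assume $a+b\le1$. Since $bv+av'=(a+b-2ab)x$, we get $a+b-2ab<(a+b)/2$. Hence
$$a+b<4ab\le(a+b)^2\le a+b,$$
a contradiction. ∎

### 3.3 A cohomology class on the space of pairs

For $\alpha\in H^q(Y)$ put
$$u_Y(\alpha)=\operatorname{tr}(\alpha\times1)\in H^q(C_Y,\Delta_Y).$$
By (F2), this class is natural in $Y$.

**Lemma 2.** *Let $M$ be a closed smooth manifold of dimension $q\ge1$, let $\alpha\in H^q(M)$, and let $u=u_M(\alpha)$. Then $\mathrm{Sq}^iu=\sigma^iu$ for $0\le i\le q$, and $\int\sigma^qu=\int\alpha$.*

*Proof.* First let $M=S^q$ and let $\alpha$ be the generator. The map
$$\{x,y\}\mapsto\big([x-y],\,(x+y)/2\big)$$
identifies $C_M\setminus\Delta_M$ with the open disc bundle of the bundle in (F4). Ordering a pair amounts to orienting the line $[x-y]$, so $\sigma$ is the generator of $H^1(\mathbb{RP}^q)$.

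The zero section consists of the antipodal pairs. Its double cover $\{(x,-x)\}$ projects homeomorphically to the first factor, so $u$ takes the value $1$ on the zero section. By the Thom isomorphism, the only nonzero element of $H^q(C_M,\Delta_M)$ is the Thom class. Hence $u$ is the Thom class. Now (F4) gives $\mathrm{Sq}^iu=\sigma^iu$, and $\int\sigma^qu=\int_{\mathbb{RP}^q}\sigma^q=1$.

For general $M$, choose a smooth map $g:M\to S^q$ that pulls the generator back to $\alpha$. On each component, either a constant map or a map collapsing the complement of a disc will do. Let $\bar g:C_M\to C_{S^q}$ be the induced map.

Over the complement of $\Delta_{S^q}$, the map $\bar g$ is proper and pulls $\sigma$ back to $\sigma$. So the identity $\mathrm{Sq}^iu=\sigma^iu$ pulls back to $M$. Moreover, $\int\sigma^qu$ is the mod 2 degree of $\bar g$. A pair $\{a,b\}$ of distinct regular values of $g$ has $|g^{-1}(a)|\cdot|g^{-1}(b)|$ preimages. Thus this degree is $(\int\alpha)^2=\int\alpha$. ∎

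### 3.4 An obstruction to choosing between two sheets

**Lemma 3.** *Let $\pi:\widehat C\to C$ be a double cover of a compact polyhedron, with class $e\in H^1(C)$. Let $\Delta_+\subseteq\widehat C$ be a subpolyhedron, let $\Delta=\pi(\Delta_+)$, and let $u\in H^q(C,\Delta)$. Suppose that an open set $G\supseteq\Delta_+$ satisfies $\pi(G)=C$, and that $\pi^*u$ vanishes in $H^q(G,\Delta_+)$. Then*
$$\sum_{i=0}^q e^{q-i}\,\mathrm{Sq}^iu=0\quad\text{in }H^{2q}(C,\Delta).$$

*Proof.* Let $\iota$ be the deck involution. Take an invariant triangulation in which $\Delta_+$ is a subcomplex, so fine that every simplex lies in $G$ or in $\iota G$. Let $G'$ be the union of the closed simplices contained in $G$. Then $\Delta_+\subseteq G'$ and $\pi(G')=C$.

For a subcomplex $B$, the equivariant map $(\mathrm{id},\iota):\widehat C\to\widehat C\times\widehat C$ sends $B\cup\iota B$ into $\widehat C\times B\cup B\times\widehat C$. Pulling back $\mathcal P$ along it gives a map of sets
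$$\mathcal N_B:H^q(\widehat C,B)\to H^{2q}_{\mathbb Z_2}(\widehat C,B\cup\iota B)=H^{2q}(C,\pi(B)),$$
which is natural in $B$.

By the exact sequence of the triple $(\widehat C,G',\Delta_+)$, the class $\pi^*u\in H^q(\widehat C,\Delta_+)$ comes from $H^q(\widehat C,G')$. The target of $\mathcal N_{G'}$ is $H^{2q}(C,C)=0$. Therefore $\mathcal N_{\Delta_+}(\pi^*u)=0$.

On the other hand, $(\pi\times\pi)\circ(\mathrm{id},\iota)$ is $\pi$ followed by the diagonal map of $C$. So (F3) gives $\mathcal N_{\Delta_+}(\pi^*u)=\sum_ie^{q-i}\mathrm{Sq}^iu$. ∎

### 3.5 From segments to cycles

**Proposition 1.** *Let $U\subseteq V\subseteq\mathbb P$ be open. Call a segment in $\mathbb R^n$ good if it avoids $0$ and its directions lie in $V$. Suppose that whenever $[x],[y]\in U$, the segment from $x$ to $y$ or the segment from $x$ to $-y$ is good. Then every spurious cycle in $U$ bounds in $V$.*

*Proof.* Any two points of $U$ are joined in $V$, which settles dimension $0$.

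Let $q\ge1$, and suppose that a spurious $q$-cycle in $U$ does not bound in $V$. By (F1), represent its class by a map $\zeta:M\to U$ from a closed $q$-manifold. Since the coefficients form a field, there is a class $\alpha_V\in H^q(V)$ that is nonzero on the cycle. Let $\alpha=\zeta^*\alpha_V$, and let $w\in H^1(M)$ be the pullback of the class of the cover $S^{n-1}\to\mathbb P$. Then
$$\int_M\alpha=1,\qquad\int_Mw^q=0,\tag{2}$$
where the second equality holds because the cycle is spurious. Write $C=C_M$, $\Delta=\Delta_M$ and $u=u_M(\alpha)$.

*Step 1: the space of segments.* Let $\widetilde M\to M$ be the double cover with class $w$, and write its involution as $x\mapsto-x$. The map $\zeta$ lifts to an odd map $\tilde\zeta:\widetilde M\to S^{n-1}$. Define
$$\widehat C=(\widetilde M\times\widetilde M)\big/\big((x,y)\sim(y,x)\sim(-x,-y)\big).$$
The map $(x,y)\mapsto(x,-y)$ induces a free involution on $\widehat C$, with quotient $C$. Let $\pi:\widehat C\to C$ be this double cover and $e$ its class. We claim that
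$$\nu^*e=w\times1+1\times w,\qquad \sigma e=0\ \text{ on }C\setminus\Delta.\tag{3}$$

Lift a loop of ordered pairs, or of unordered pairs of distinct points, to $\widetilde M\times\widetilde M$. If the lift starts at $(x,y)$, it ends at $(\pm x,\pm y)$ or at $(\pm y,\pm x)$. It closes up in $\widehat C$ exactly when the two signs agree. This gives the first identity. It also shows that on $C\setminus\Delta$, the class $e$ is the transfer of $w\times1$ under the double cover $\nu$. By the Gysin sequence of that cover, $\sigma$ annihilates the image of the transfer in $H^*(C\setminus\Delta)$. This gives the second identity.

*Step 2: the class vanishes on good segments.* Let $G\subseteq\widehat C$ consist of the pairs $(x,y)$ for which the segment from $\tilde\zeta x$ to $\tilde\zeta y$ is good. Let $\Delta_+$ consist of the pairs $(x,x)$. Then $G$ is open and contains $\Delta_+$. By hypothesis, $\pi(G)=C$.

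Shrink each good segment to its midpoint:
$$(x,y)\mapsto\Big\{\big[(1-\tau)\tilde\zeta x+\tau\tilde\zeta y\big],\ \big[\tau\tilde\zeta x+(1-\tau)\tilde\zeta y\big]\Big\},\qquad0\le\tau\le\tfrac12 .$$
This is a homotopy of maps of pairs $(G,\Delta_+)\to(C_V,\Delta_V)$. At $\tau=0$ it pulls $u_V(\alpha_V)$ back to $\pi^*u$. At $\tau=1/2$ its image lies in $\Delta_V$. Hence $\pi^*u$ vanishes in $H^q(G,\Delta_+)$.

*Step 3: the contradiction.* Lemma 3, Lemma 2 and (3) give
$$0=\sum_{i=0}^qe^{q-i}\sigma^iu=e^qu+\sigma^qu.$$
By Lemma 2 and (2), $\int\sigma^qu=1$. But by (F2), (3) and (2),
$$\int e^qu=\int_{M\times M}(\alpha\times1)(w\times1+1\times w)^q=\int_M\alpha\cdot\int_Mw^q=0.$$
This is a contradiction. ∎

### 3.6 Conclusion of the proof of Theorem 1

Take $U=L_\psi(t)$ and $V=L_\psi(t/\kappa)$, and let $[x],[y]\in U$. Rescaling the endpoints of a segment by positive factors does not change its directions, so assume $\phi(x)=\phi(y)=1$. Then $t\psi(x)<1$ and $t\psi(y)<1$. By convexity, $t\psi<1$ on both segments from $x$ to $\pm y$.

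By Lemma 1, on one of these segments $\phi\ge1/\kappa>t\psi/\kappa$. That segment is good, and Proposition 1 applies. ∎

## 4 Proof of Theorem 2

If $k=n$, the two landscapes coincide and Theorem 1 suffices. So assume $k<n$.

For a vector $v$, let $v_{(r)}$ be its $r$-th largest entry and $|v|$ its vector of absolute values. Put
$$N_a(v)=\Big(\sum_{r\le a}|v|_{(r)}^2\Big)^{1/2}.$$

### 4.1 The loss from using fewer coordinates

**Lemma 4.** *If $\psi_1(x)\le1$ and $1\le a\le k$, then $\langle\eta,x\rangle\le\rho_aN_a(\eta)$ for all $\eta\in\mathbb R^n$.*

*Proof.* Assume $\eta\ne0$. Put $\theta=|\eta|_{(a)}$, $b_i=(|\eta_i|-\theta)_+$ and $r=\|b\|_2+\theta$. Then
$$\langle\eta,x\rangle\le\|b\|_2\|x\|_2+\theta\|x\|_1\le r+(\sqrt k-1)\theta,$$
while
$$N_a(\eta)^2=\|b\|_2^2+2\theta\|b\|_1+a\theta^2\ge r^2+(a-1)\theta^2.$$
Now use (1) with $\tau=\theta/r\in[0,1]$. ∎

### 4.2 Continuous rounding

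**Proposition 2.** *Let $0\le d<k$, $a=k-d$ and $\rho\ge1$. Let $\psi$ be a norm that equals $\|\cdot\|_2$ on $k$-sparse vectors and satisfies*
$$\langle\eta,x\rangle\le\rho\,N_a(\eta)\,\psi(x)\quad\text{for all }\eta,x.\tag{4}$$
*Let $Z$ be a compact polyhedron of dimension at most $d$, and let $h:Z\to L_\psi(t)$ be continuous. Then $h$ is homotopic within $L_\psi(t/\rho)$ to a map into $\mathbb P_k$. Points that start in $\mathbb P_k$ stay in $\mathbb P_k$ throughout the homotopy.*

*Proof.* Let $\Xi=\{\xi:\langle\xi,\cdot\rangle\le\phi\}$. This set is compact, convex and symmetric, and $\phi(x)=\max_{\xi\in\Xi}\langle\xi,x\rangle$. Fix a small $\varepsilon>0$ and apply the following procedure.

> **Algorithm 1. Continuous rounding of a family of solutions**
>
> For $z\in Z$, let $x$ be either representative of $h(z)$ with $\psi(x)=1$.
>
> 1. Let $\xi$ be the Euclidean projection of $x/\varepsilon$ onto $\Xi$.
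> 2. Let $\eta_i=\xi_i\min\{1,(|x_i|+|x|_{(k+1)})/\varepsilon\}$.
> 3. Choose a continuous $p:Z\to\mathbb R^n$ with $\|p-|\eta|\|_\infty\le\varepsilon$ that never has $d+2$ equal coordinates.
> 4. Let $X_i=\eta_i\min\Big\{1,\dfrac{(p_i-p_{(k+1)})_+}{p_{(a)}-p_{(k+1)}}\Big\}$.
> 5. Output $y=X/\|X\|_2$.

*The procedure is well defined.* The vectors $\xi$ and $\eta$ are continuous odd functions of $x$. So $|\eta|$ is a continuous function on $Z$.

The vectors with $d+2$ equal coordinates form a finite union of subspaces of codimension $d+1$. To construct $p$, triangulate $Z$ finely, perturb the values of $|\eta|$ at the vertices generically, and extend linearly. The convex hull of at most $d+1$ generic points misses those subspaces.

The denominator in step 4 is positive, since otherwise $k+2-a=d+2$ coordinates of $p$ would be equal. Thus $X$ is continuous, and it changes sign with $x$.

*Sparsity.* At most $k$ coordinates of $p$ exceed $p_{(k+1)}$, so $X$ is $k$-sparse. If $x$ is $k$-sparse, then $|x|_{(k+1)}=0$, and step 2 gives $\operatorname{supp}X\subseteq\operatorname{supp}x$.

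*Objective value.* The error terms below are uniform on $Z$. The vector $\xi$ maximizes $\langle\xi,x\rangle-\frac\varepsilon2\|\xi\|_2^2$ over $\Xi$, so
$$\langle\xi,x\rangle\ge\phi(x)-O(\varepsilon).$$
Since $\eta_i\ne\xi_i$ only if $|x_i|<\varepsilon$, the same estimate holds for $\langle\eta,x\rangle$.

On the $a$ largest coordinates of $p$ we have $X_i=\eta_i$. Hence, by (4),
$$\|X\|_2\ge N_a(\eta)-O(\varepsilon)\ge\phi(x)/\rho-O(\varepsilon).$$
By compactness, $\min_Z\phi(x)>t$. So for small $\varepsilon$, both $\langle\xi,x\rangle$ and $\|X\|_2$ exceed $t/\rho$ on all of $Z$. In particular $X\neq0$. Each $X_i$ lies between $0$ and $\xi_i$, and therefore
$$\langle\xi,y\rangle\ge\|X\|_2>t/\rho.$$

*The homotopy.* On the segment from $x$ to $y$ we have $\psi\le1$ and $\phi\ge\langle\xi,\cdot\rangle>t/\rho$. Thus $[(1-\tau)x+\tau y]$ is a homotopy in $L_\psi(t/\rho)$, independent of the sign of $x$. When $x$ is $k$-sparse, the whole segment is supported in $\operatorname{supp}x$. ∎

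### 4.3 Conclusion of the proof of Theorem 2

Gluing the simplices of a singular $d$-chain along their equal faces presents the chain as a map from a compact polyhedron of dimension at most $d$. So Proposition 2 applies to chains.

*(a)* Let $\psi$ be the $k$-support norm of [1], whose unit ball is the convex hull of the $k$-sparse unit vectors. It equals $\|\cdot\|_2$ on $k$-sparse vectors, so $L_\psi(s)\cap\mathbb P_k=L_{\ell_0}(s)$ for every $s$. Its dual norm is $N_k\le\sqrt{k/a}\,N_a$. Hence (4) holds with $\rho=\sqrt{k/a}$.

Let $c$ be a spurious $q$-cycle in $L_{\ell_0}(t)$. By Theorem 1, it bounds a $(q+1)$-chain in $L_\psi(t/\kappa)$. Apply Proposition 2 to this chain, with $d=q+1$. The chain moves into $L_{\ell_0}(t/\kappa_q)$, and its boundary stays in that set during the homotopy. Hence $c$ bounds there.

*(b)* The first inequality follows from $L_{\ell_0}(t)\subseteq L_{\ell_1}(t)$. For the second, take an essential $(j-1)$-cycle in $L_{\ell_1}(t)$. By Lemma 4, Proposition 2 applies with $\psi=\psi_1$, $d=j-1$ and $\rho=\rho_{k-j+1}$. It gives a homotopic, hence essential, cycle in $L_{\ell_0}(t/\rho_{k-j+1})$. ∎

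## 5 Proof of Theorem 3

**Parts (a) and (b).** Use coordinates $(x',x'',z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^q$. Let $s'$ and $s''$ be the sums of the entries of $x'$ and $x''$. For large $R$, take
$$\phi=\big(s'^2+s''^2+R^2\|z\|_2^2\big)^{1/2}\qquad\text{or}\qquad\phi=\max\{|s'|,|s''|,R\|z\|_2\},$$
according as $\kappa=\sqrt2$ or $\kappa=2$.

For $1\le m\le k$, let $v'$ and $v''$ be unit vectors with $m$ equal positive entries, supported in the first and second block respectively. Put $E'=\mathbb Rv'\oplus\mathbb R^q$ and $E''=\mathbb Rv''\oplus\mathbb R^q$. The cycle
$$c=\mathbb P(E')+\mathbb P(E'')$$
is spurious, because both summands generate $H_q(\mathbb P)$. On $E'$ we have
$$\psi_1(bv'+z)\le|b|+\|z\|_1\le\big(1/\sqrt m+\sqrt q/R\big)\,\phi(bv'+z),$$
and the same holds on $E''$. So for any $t<\sqrt m$, the cycle $c$ lies in $L_{\ell_1}(t)$ once $R$ is large.

Now consider the following subsets of $\mathbb P$:
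$$W=\{z=0,\ |s'|=|s''|\},\qquad D=\{z=0,\ |s'|>|s''|\}.$$
On $W$ we have $|s'|=|s''|\le\sqrt k\,\psi_1/2$. Therefore $W$ is disjoint from $L_{\ell_1}(\sqrt k/\kappa)$.

The set $D$ is a submanifold of codimension $q$, and it is closed in $\mathbb P\setminus W$. The cycle $c$ avoids $W$ and meets $D$ transversally in the single point $[v']$. Hence $c$ does not bound in $\mathbb P\setminus W$, nor in $L_{\ell_1}(\sqrt k/\kappa)$.

Taking $m=k$ proves (a). Taking $m=k-q$ places $c$ in $\mathbb P_k$ and proves the first claim of (b).

For the second claim, use the first semi-norm with $q=0$ and $m=k$ odd. A unit vector with $m'$ and $m''$ nonzero entries in the two blocks has $\phi^2\le\max\{m',m''\}$. So $L_{\ell_0}(\sqrt{(k-1)/2})$ is covered by the sets $\{m'>k/2\}$ and $\{m''>k/2\}$, which are open and disjoint in $\mathbb P_k$. They separate $[v']$ from $[v'']$, and both of these points have value $\sqrt k$. The factor is therefore at least $\sqrt{2k/(k-1)}$.

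For the last claim, take $A=I$ and $n>k$. Then $L_{\ell_0}(t)=\mathbb P_k$ for all $t<1$. The sum of two distinct coordinate projective subspaces of dimension $k-1$ is spurious. It is a nonzero top-dimensional cycle of $\mathbb P_k$, so it does not bound there.

**Part (c).** Put $a=k-j+1$, and let $\tau$ attain the maximum in (1). For $N\ge k$, define in $\mathbb R^{N+1}$
$$v=(1,\tau,\dots,\tau),\qquad x^*=\left(\sqrt{1-\tfrac{(\sqrt k-1)^2}{N}},\ \tfrac{\sqrt k-1}{N},\dots,\tfrac{\sqrt k-1}{N}\right).$$
Then $\psi_1(x^*)\le1$. On $\mathbb R^{N+1}\times\mathbb R^{j-1}$, take
$$\phi(x,z)^2=\langle v,x\rangle^2+R^2\|z\|_2^2.$$
On the $j$-dimensional subspace $\mathbb Rx^*\oplus\mathbb R^{j-1}$, the estimate used above gives $\psi_1\le(1/\langle v,x^*\rangle+\sqrt j/R)\,\phi$. Hence
$$\lambda_j^{\ell_1}\ge1+(\sqrt k-1)\tau-o(1)\qquad\text{as }N,R\to\infty.\tag{5}$$

An essential $(j-1)$-cycle meets every projective subspace of codimension $j-1$. Indeed, the complement of such a subspace deformation retracts onto $\mathbb{RP}^{j-2}$, or is empty if $j=1$. Apply this to the subspace
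$$z_1=\dots=z_{j-1}=\varepsilon\langle v,x\rangle,\qquad\varepsilon>0.$$
At a $k$-sparse unit vector of this subspace with $\phi>0$, all the $z_i$ are nonzero. So $x$ has at most $a$ nonzero entries, and $\phi^2\le(1+jR^2\varepsilon^2)N_a(v)^2$. Letting $\varepsilon\to0$ gives
$$\lambda_j^{\ell_0}\le\sqrt{1+(a-1)\tau^2}.\tag{6}$$
By (1), (5) and (6), the ratio $\lambda_j^{\ell_1}/\lambda_j^{\ell_0}$ comes arbitrarily close to $\rho_a$. ∎
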